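# Stepwise selection without eigenvalue conditions for varying coefficient models with walk-summable or factor designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for fast variable selection usually rest on irrepresentable or sparse eigenvalue conditions, which exhaustive subset search does not need. We show that stepwise least squares does not need them either on a large class of designs, if it may add $r$ variables at a time. The class consists of sub-Gaussian designs whose small marginal precision matrices are comparable, uniformly in the index variable, to matrices of factor width $r$. Whatever the condition number, it contains all walk-summable Gaussian designs for $r=2$ and all Gaussian $h$-factor designs for $r=h+1$.

Suppose that $p_0$ of $p$ covariates are relevant and that $L$ basis functions approximate their coefficients well enough. Then order $p_0L\log p$ observations and $O(p_0\log n)$ forward steps give squared prediction error $O\{p_0(L+\log p)/n\}$. Under a separation condition of the kind used for exhaustive search, the true model is selected. The case $L=1$ is sparse linear regression.

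We also analyze the one-variable forward procedure of Cheng, Honda and Zhang on attractive designs in which only the true covariates are well conditioned. On one such design its squared error is at most $n^{-4/5}$, while that of the correlation criterion is at least $n^{-2/5}$, both up to logarithmic factors.

## 1 Introduction

We observe $n$ independent copies of $(X,T,Y)$ satisfying

$$
Y=f(T,X)+\epsilon,\qquad f(T,X)=\sum_{j=1}^p\beta_j(T)X_j,\qquad T\in[0,1]. \tag{1}
$$

Here $p\ge n$, and the set $S_0=\{j:\beta_j\not\equiv0\}$ has $p_0\ge1$ elements. The aim is to find $S_0$ and to estimate $f$ without examining all models of size $p_0$.

Cheng, Honda and Zhang [5] add one variable at a time, choosing the one whose spline terms most reduce the residual sum of squares. They stop by the BIC or by the EBIC of [4]. They argue that this procedure should tolerate many badly behaved irrelevant covariates, and they report that it does better than a correlation criterion modeled on the sequential Lasso [16]. Their consistency theorem, however, assumes that an omitted true covariate dominates every irrelevant one in the marginal models (their Assumption B(1)). It also excludes an irrelevant covariate that is nearly collinear with a true one.

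Other analyses of forward and stepwise regression replace the dominance assumption by bounds on sparse eigenvalues [6, 14, 24, 25], and so they too deteriorate under collinearity. Some restriction on the design is likely to be necessary for fast selection methods [15, 26]. The question is which kinds of collinearity are computationally harmless.

We give an answer in terms of factor width [2]. A matrix has *factor width* at most $r$ if it equals $\sum_iv_iv_i^T$, where each $v_i$ has at most $r$ non-zero entries. A sparse eigenvalue condition makes the inverse of every small covariance submatrix comparable to a matrix of width one. We allow width $r$, and we let a forward step add $r$ variables. Width two already admits arbitrarily ill-conditioned designs. Examples are Gaussian Markov chains, latent trees, one-factor models and attractive Markov random fields on any graph.

Our results, all for sub-Gaussian covariates and errors, are as follows.

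First, suppose that the width condition holds uniformly in $T$. Then a stepwise procedure attains the prediction rate of exhaustive search, with a model of size $O(p_0)$ and no additional logarithmic factor. If the true model is separated from its competitors, the procedure finds it, and the penalized residual sum of squares has no false local minimum of size $O(p_0)$ (Theorem 1). No constant depends on the conditioning of the design. The procedure is not given the covariance matrix, its graph or its factors.

Second, a purely forward procedure covers further designs, including those of bounded treewidth and those whose dependence structure changes with $T$ (Theorem 2). In particular, the procedure of [5] has prediction and screening guarantees on attractive designs with an eigenvalue bound on the true covariates only.

Third, the choice of criterion in [5] can change the rate of convergence. On one attractive design the correlation criterion is polynomially worse at every step of its path (Theorem 3).

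The closest earlier results concern linear models.

- Kelner, Koehler, Meka and Moitra [10] learn attractive and walk-summable graphical models without condition number bounds, using greedy selection and electrical network arguments. Their response is a node of the graph, so the joint law of response and covariates must belong to the class. We restrict only the covariates.
- For arbitrary sparse coefficients, Kelner, Koehler, Meka and Rohatgi precondition the Lasso when the covariates have a known graph of small treewidth [11]. They also rescale it for factor designs, with a sample size quadratic in $p_0$ [12].
- Chandrasekaran, Meka and Stavropoulos [3] allow any design but require a random support.

To our knowledge, polynomial-time prediction at the rate $p_0\log p/n$ from $O(p_0\log p)$ observations, for all sparse coefficient vectors, is new even in the linear model. This applies both to walk-summable designs and to designs with a fixed number of factors.

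Several ingredients are borrowed. Examining a few variables jointly is an established remedy for signal cancellation [9, 18]. Our forward inequality is a several-variable version of the submodularity ratio of [6], and the trace identity behind it extends Foster's theorem on effective resistances [7]. The use of deletions to control the model size follows [25].

The results have limitations. A forward step examines up to $p^r$ sets, whereas the running times in [11, 12] have no such exponent. Also, we do not claim that our signal condition for selection is minimax when the number of basis functions grows.

Section 2 defines the procedures and Section 3 gives their properties. Section 4 treats particular designs and the correlation criterion. The proofs are in Section 5.

## 2 Method

We write $\#S$ for cardinality, $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. For a function $g$ of $(T,X)$, let $\|g\|^2=\mathrm E g^2$, and let $\|g\|_n^2$ be the sample mean of $g^2$.

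### 2.1 Extended marginal models

Let $B=(B_1,\dots,B_L)^T$ be the B-spline basis of fixed order $q$ with equally spaced knots. The choice $q=L=1$ gives linear regression.

Let $W_j$ be the $n\times L$ matrix with rows $X_{ij}B(T_i)^T$, and put $W_S=(W_j)_{j\in S}$. Let $P_S$ project onto the columns of $W_S$. Denote the fitted function by $\hat f_S$, and put

$$
R(S)=|(I-P_S)\mathbf Y|^2,\qquad \hat\sigma_S^2=R(S)/n .
$$

Fix an integer $r\ge1$. The largest reduction available from $r$ further variables is

$$
G_r(S)=\max_{\#Q\le r}\{R(S)-R(S\cup Q)\}.
$$

A *forward step* adds $r$ variables that attain this maximum.

### 2.2 Forward procedure

For a penalty $a>0$, define $\mathrm{IC}(S)=n\log\hat\sigma_S^2+a\,\#S$.

**Forward algorithm.** Start from $S=\emptyset$ and take forward steps. When the next step would increase IC, return the current set.

With $r=1$ and $a=L(\log n+2\eta\log p)$, this is the procedure of [5]. The BIC has $\eta=0$.

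### 2.3 Stepwise procedure

Call $S$ *$\tau$-stable* if

$$
G_r(S)\le2r\tau\quad\text{and}\quad R(S\setminus\{l\})-R(S)\ge\tau\ \text{ for all }l\in S .
$$

A set is $\tau$-stable if it minimizes $R(S)+\tau\#S$ locally, with respect to adding at most $r$ variables or deleting one.

**Stepwise algorithm.**

1. *Initial step.* Put $S=\emptyset$ and $\tau=|\mathbf Y|^2$.
2. *Search.* While $S$ is not $\tau$-stable, delete a variable whose removal raises $R$ by less than $\tau$ or, if there is none, take a forward step.
3. *Stopping.* If $\tau\le a\hat\sigma_S^2$, return $S$. Otherwise halve $\tau$ and go to 2.

To first order, $a\hat\sigma_S^2$ is the change in $R$ at which IC is indifferent to one more variable.

## 3 Assumptions and theoretical properties

Let $\Sigma(t)=\mathrm E(XX^T\mid T=t)$, with principal submatrices $\Sigma_U(t)$. The integer $K$ below is used only in the analysis.

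**Assumption T.** The density of $T$ lies between two positive constants on $[0,1]$.

**Assumption X.**

- X(1). For all $t$ and all $u\neq0$ with at most $K$ non-zero entries,
$$\mathrm E\big[\exp\{(u^TX)^2/(C_Xu^T\Sigma(t)u)\}\mid T=t\big]\le2 .$$
- X(2). For each $U$ with $\#U\le K$ and each $m\le L$, there is a positive definite *reference matrix* $\Theta_{U,m}$ such that
$$\Theta_{U,m}^{-1}\preceq\Sigma_U(t)\preceq\kappa_0\Theta_{U,m}^{-1}\quad\text{for } t \text{ in the support of }B_m .$$

Assumption X(2) limits how fast $\Sigma(t)$ changes with $t$, but it does not limit the condition number. Assumption X holds with absolute constants for every non-degenerate centered Gaussian $X$ independent of $T$.

**Assumption E.** $\mathrm E(e^{u\epsilon}\mid X,T)\le e^{C_Eu^2/2}$ for all real $u$, and $\mathrm E\epsilon^2=\sigma^2>0$.

**Assumption B.** $\mathrm E(f^2\mid T)\le n$. There are splines $\beta_j^*$ such that $f^*=\sum_{j\in S_0}\beta_j^*(T)X_j$ satisfies $\mathrm E\{(f-f^*)^2\mid T\}\le\rho^2$.

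The next assumption takes the place of an eigenvalue condition.

**Assumption W($r$).** The reference matrices do not depend on $m$ and have factor width at most $r$.

The sizes are related by

$$
a\ge C_0(L+\log p),\qquad n\ge C_0K(a+L\log p),\qquad n\rho^2\le p_0a/C_0 . \tag{2}
$$

For large $n$, the first inequality holds for the BIC if $\log p=o(L\log n)$. It holds for the EBIC with fixed $\eta>0$ if $L\to\infty$.

Constants $c,C,C_0,C_1,C_2$ depend only on $r$, $q$, $\sigma$ and the constants in the assumptions. In particular, they do not depend on $K$ or $\rho$.

We measure the separation of the true model by

$$
\Delta=\min_{S:\ S_0\not\subset S,\ \#(S\cup S_0)\le K}\ \frac1{\#(S_0\setminus S)}\ \inf_{g}\Big\|f-\sum_{l\in S}g_l(T)X_l\Big\|^2 .
$$

This is the analogue of the quantity that governs exhaustive search in [21], with competing models of size up to $K$.

**Theorem 1.** *There are constants $C_0,C_1,C_2,C$ with the following property. Let Assumptions T, X, E, B and W($r$) and condition (2) hold, with $K\ge C_1p_0$. With probability at least $1-C/p$, the stepwise algorithm returns a set $\hat S$ for which the following hold.*

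*(i) At most $Cp_0\log n$ forward steps are taken, and every visited set has at most $C_1p_0$ elements.*

*(ii) $\|\hat f_{\hat S}-f\|^2+\|\hat f_{\hat S}-f\|_n^2\le Cp_0a/n$.*

*(iii) If also $n\rho^2\le a/C_0$ and $n\Delta\ge C_2a$, then $\hat S=S_0$. Moreover, no $S\neq S_0$ with $\#(S\cup S_0)\le K$ is $\tau$-stable for any $\tau\in[a\sigma^2/4,\,4a\sigma^2]$.*

For example, let $q\ge2$, and suppose that $\beta$ is twice continuously differentiable with $\beta''(t)^T\mathrm E(XX^T)\beta''(t)=O(p_0)$ uniformly in $t$. Applying one linear spline approximation operator to all coordinates gives $\rho^2=O(p_0L^{-4})$.

Take $L$ to be a large multiple of $n^{1/5}$ and $a=C_0(L+\log p)$. If $p_0\log p\le cn^{4/5}$, the bound in (ii) has order

$$
p_0\big(n^{-4/5}+n^{-1}\log p\big).
$$

Lower bounds of these two orders hold already for independent covariates [13, 19].

The second theorem uses no deletions. In cases (a) and (b), the reference matrices may vary with $m$.

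**Theorem 2.** *Let Assumptions T, X, E and B and condition (2) hold, with $C_0$ large. Consider one of the following cases.*

*(a) $r=1$ and $M=p_0$. The reference matrices have non-positive off-diagonal entries. The eigenvalues of $\Sigma_{S_0}(t)$, scaled to unit diagonal, are at least a constant $\lambda_0>0$.*

*(b) $M=p_0^r$. For $U\supset S_0$, the $S_0\times S_0$ block of each $\Theta_{U,m}$ has factor width at most $r$.*

*(c) $r=2w+2$ and $M=p_0$. There is a positive definite $p\times p$ matrix $\Theta$, whose graph has treewidth at most $w$, such that $\Theta_{U,m}^{-1}=(\Theta^{-1})_{UU}$ for all $U$ and $m$.*

*Suppose that $K\ge C_1M\log n$ with $C_1$ large. With probability at least $1-C/p$, the forward algorithm returns a set with $\#\hat S\le CM\log n$ and*

$$
\|\hat f_{\hat S}-f\|^2+\|\hat f_{\hat S}-f\|_n^2\le CM\{a+(L+\log p)\log n\}/n . \tag{3}
$$

*On the same event, $S_0\subset\hat S$ if $\Delta$ exceeds the right side of (3).*

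Both theorems rest on showing that some $r$ variables explain a definite share of the omitted signal. When those variables must come from the true model, small factor width is also necessary for this.

**Proposition 1.** *Let $T$ satisfy Assumption T and be independent of $(X_1,\dots,X_s)$, whose second moment matrix $\Sigma$ is positive definite. Let $V(Q)$ be the squared norm of the projection of $f=\sum_{j\le s}\beta_j(T)X_j$ onto the functions $\sum_{j\in Q}g_j(T)X_j$. Suppose that*

$$
\|f\|^2\le M\max_{Q\subset\{1,\dots,s\},\ \#Q\le r}V(Q)
$$

*for all polynomial coefficient functions. Then $\Theta^{-1}\preceq\Sigma\preceq M\Theta^{-1}$ for some $\Theta$ of factor width at most $r$.*

## 4 Examples and comparisons

### 4.1 Designs of small width

Let $\mathcal W_r$ be the set of positive definite $\Sigma$ such that $\Sigma_U^{-1}$ has factor width at most $r$ for every $U$. Assumptions X(2) and W($r$) hold if $\Sigma\preceq\Sigma(t)\preceq\kappa_0\Sigma$ for all $t$ and some $\Sigma\in\mathcal W_r$. This is the case if $\mathrm E(XX^T)\in\mathcal W_r$ and the density of $T$ given $X$ lies between two positive constants.

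A matrix $\Sigma$ is *walk-summable* [17] if $\Sigma^{-1}$ stays positive definite when each off-diagonal entry is replaced by minus its absolute value. This includes three familiar cases:

- *attractive* matrices, for which those entries are already non-positive;
- matrices with a strictly diagonally dominant inverse;
- covariance matrices of Gaussian models that are Markov on a tree.

**Proposition 2.**

*(i) A positive definite block diagonal matrix with blocks of size at most $r$ belongs to $\mathcal W_r$.*

*(ii) Every walk-summable matrix belongs to $\mathcal W_2$.*

*(iii) If $\Sigma_0\in\mathcal W_r$ and $\Lambda$ has $h$ columns, then $\Sigma_0+\Lambda\Lambda^T\in\mathcal W_{r(h+1)}$.*

Thus an $h$-factor design has width $h+1$, for arbitrary loadings and arbitrary positive idiosyncratic variances.

For a linear model with any centered walk-summable Gaussian design, take $r=2$ and $L=1$. Theorem 1 then gives the rate $p_0\log p/n$ once $n\ge Cp_0\log p$.

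Penalized methods can fail within this class. Random walk covariates, which are walk-summable, defeat the Lasso [11]. The design on which coordinate-separable penalties have slow-rate local minima [27] is built from $2\times2$ blocks.

### 4.2 Comparison with the correlation criterion

The alternative criterion considered in [5] adds the variable that maximizes

$$
|W_l^T(I-P_S)\mathbf Y| . \tag{4}
$$

For linear models, the two criteria are compared in [22]. Criterion (4) does not adjust for how little of $X_l$ remains after regression on $X_S$. The next example shows that this affects the rate.

**Example 1.** Let $T$ be uniform and let $Z_1,\dots,Z_p,\epsilon$ be standard normal, all independent. Put $p=n^2$, $L=\lceil n^{1/5}\rceil$ and $\delta=n^{-2/5}/\log n$. Define

$$
X_1=\sqrt{1-\delta}\,Z_5+\sqrt\delta\,Z_1,\qquad X_j=\tfrac12Z_5+\tfrac{\sqrt3}2Z_j\ \ (j=2,3,4),\qquad X_l=Z_l\ \ (l\ge5),
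$$

and $Y=X_1+X_2+X_3+X_4+\epsilon$.

**Theorem 3.** *In Example 1 the following hold with probability tending to one.*

*(i) The forward algorithm with $r=1$ and the BIC stops after $O(\log n)$ steps. It selects all four true covariates, and $\|\hat f_{\hat S}-f\|_n^2\le Cn^{-4/5}\log n$.*

*(ii) Started from $\emptyset$, criterion (4) does not select $X_1$ in its first $\lfloor n^{2/5}/\log n\rfloor$ steps. Every set $S$ on its path has $\|\hat f_S-f\|_n^2\ge cn^{-2/5}/\log n$.*

## 5 Proofs

We state four lemmas here and prove them in Section 5.2. Bold letters denote vectors of sample values, and $\mathbf b=\mathbf f-\mathbf f^*$. A coefficient array $\gamma=(\gamma_{jm})$ has rows $\gamma_{j\cdot}\in\mathbb R^L$ and columns $\gamma_{\cdot m}\in\mathbb R^U$.

**Lemma 1.** *Under Assumptions T and X and condition (2), the following holds with probability at least $1-C/p$. For all $U$ with $\#U\le K$ and all $\gamma$, the three quantities*

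$$
n^{-1}|W_U\gamma|^2,\qquad \Big\|\sum_mB_m(T)\gamma_{\cdot m}^TX_U\Big\|^2,\qquad L^{-1}\sum_m\gamma_{\cdot m}^T\Theta_{U,m}^{-1}\gamma_{\cdot m}
$$

*agree up to constant factors.*

On this event we multiply all reference matrices by one scalar, so that

$$
\bigoplus_m\Theta_{U,m}^{-1}\preceq W_U^TW_U\preceq\kappa\bigoplus_m\Theta_{U,m}^{-1} \tag{5}
$$

for a constant $\kappa\ge1$ that does not depend on $C_0$ or $C_1$. The scaling preserves factor widths and signs.

**Lemma 2.** *Under Assumptions X, E and B and condition (2), with $K\ge p_0$, the following holds with probability at least $1-C/p$. Put $\nu=C(L+\log p)$. For every $S$, with $U=S\cup S_0$, $A=S_0\setminus S$ and $D=S\setminus S_0$,*

$$
|(P_U-P_S)\boldsymbol\epsilon|^2\le\nu(\#A+\#D),\qquad |P_U\boldsymbol\epsilon|^2\le\nu\#U,\qquad|\mathbf b|^2\le2n\rho^2, \tag{6}
$$

$$
R(S_0)-R(U)\le2|\mathbf b|^2+2\nu\#D, \tag{7}
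$$

$$
R(S_0)\le2n\sigma^2,\qquad|\mathbf Y|^2\le Cn^2,\qquad R(S)\ge n\sigma^2/2\ \text{ if }\#U\le K. \tag{8}
$$

The next two lemmas are deterministic and contain the main idea.

**Lemma 3.** *Let $U$ be the disjoint union of $S$ and $A$, and assume (5). Put $\Omega_m=(\Theta_{U,m})_{AA}$. Then $R(S)-R(U)$ is at most*

*(i) $\kappa\,\#A\,G_r(S)$, if the $\Omega_m$ are equal and have factor width at most $r$;*

*(ii) $\kappa r(\#A)^rG_r(S)$, if each $\Omega_m$ has factor width at most $r$;*

*(iii) $2\kappa\kappa_0\lambda_0^{-1}\#A\,G_1(S)$, in case (a) of Theorem 2 with $A\subset S_0$.*

**Lemma 4.** *Let $U,A,D$ be as in Lemma 2, with $\#U\le K$, and assume (5) and W($r$). If $R(S\setminus\{l\})-R(S)\ge\tau$ for all $l\in D$, then*

$$
|(P_S-P_{S_0})\mathbf Y|^2\ge\frac{\tau}{r\kappa}\,(\#D-r\#A).
$$

We will also use a consequence of Lemmas 1 and 2. For $U=S\cup S_0$,

$$
P_S\mathbf Y-\mathbf f^*=P_U(\boldsymbol\epsilon+\mathbf b)-(P_U-P_S)\mathbf Y .
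$$

Hence, if $\#U\le K$,

$$
\|\hat f_S-f\|^2+\|\hat f_S-f\|_n^2\le C\{R(S)-R(U)+\nu\#U+n\rho^2\}/n . \tag{9}
$$

### 5.1 Proofs of Theorems 1–3 and Propositions 1 and 2

**Proof of Theorem 1.** Work on the events of Lemmas 1 and 2. Put $\tau_*=a\sigma^2/4$ and $C_1=35r^2\kappa^2$. For large $C_0$, condition (2) gives

$$
\tau_*\ge8r\kappa\nu,\qquad |\mathbf b|^2\le p_0\tau_* .
$$

*Stable sets.* Let $\tau\ge\tau_*$, and let $S$ be $\tau$-stable with $\#U\le K$. Principal submatrices inherit a bound on factor width, so Lemma 3(i) gives

$$
R(S)-R(U)\le2r\kappa\tau\,\#A . \tag{10}
$$

Write $P_S-P_{S_0}=(P_U-P_{S_0})-(P_U-P_S)$. Then Lemma 4, (7) and (10) give

$$
\frac\tau{r\kappa}(\#D-r\#A)\le4r\kappa\tau\,\#A+4|\mathbf b|^2+4\nu\#D .
$$

Since $4r\kappa\nu\le\tau/2$, it follows that

$$
\#D\le10r^2\kappa^2\#A+8r\kappa|\mathbf b|^2/\tau . \tag{11}
$$

In particular,

$$
\#S\le19r^2\kappa^2p_0,\qquad R(S)\le R(S_0)+2r\kappa\tau p_0 . \tag{12}
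$$

*The path.* We show by induction that every threshold used is at least $\tau_*$, and that every visited set has $\#U\le C_1p_0$. The first threshold is $|\mathbf Y|^2\ge n\sigma^2/2\ge\tau_*$, and $\emptyset$ is stable for it.

Suppose the search at threshold $\tau$ ends at $S$ and the algorithm continues. Then $\tau>a\hat\sigma_S^2\ge a\sigma^2/2$, so the next threshold $\tau'=\tau/2$ is at least $\tau_*$.

Put $F(S')=R(S')+\tau'\#S'-R(S_0)$. By (12), the new search starts with

$$
F(S)\le23r^2\kappa^2p_0\tau' .
$$

Deletions lower $F$, and each forward step lowers it by more than $r\tau'$. On the other hand, (7) holds for sets of every size, and gives

$$
F(S')\ge-2|\mathbf b|^2+(\tau'-2\nu)\#S'\ge-2p_0\tau'+\tfrac34\tau'\#S' .
$$

So this search visits only sets with $\#S'\le34r^2\kappa^2p_0$, and it takes at most $25r\kappa^2p_0$ forward steps. This completes the induction.

By (8), at most $C\log n$ thresholds are used. This proves (i).

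*Prediction.* By (8) and (12), the last threshold satisfies

$$
\tau\le a(2\sigma^2+2r\kappa\tau p_0/n).
$$

Condition (2) then gives $\tau\le4a\sigma^2$. Now (9) and (10) prove (ii).

*Selection.* Let $S$ be $\tau$-stable, with $\tau_*\le\tau\le4a\sigma^2$ and $\#U\le K$. The extra condition on $\rho$ makes the last term of (11) smaller than one. If $A=\emptyset$, then $D=\emptyset$ and $S=S_0$.

Suppose $A\neq\emptyset$. Then $\#D\le C\#A$, and (6) and (10) give

$$
|(I-P_S)\mathbf f^*|^2=|(P_U-P_S)(\mathbf Y-\boldsymbol\epsilon-\mathbf b)|^2\le Ca\,\#A .
$$

By Lemma 1, some spline model on $S$ is within squared population distance $Ca\#A/n$ of $f^*$. As $\|f-f^*\|^2\le\rho^2$, we obtain $n\Delta\le Ca$. This is impossible when $C_2>C$. The returned set is stable for a threshold in the stated range, so (iii) follows. $\square$

**Proof of Theorem 2.** Work on the events of Lemmas 1 and 2. We first show that, for some constant $C\ge1$ and $M'=CM$,

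$$
R(S)-R(S\cup S_0)\le M'G_r(S)\qquad\text{whenever }\#S+rp_0\le K. \tag{13}
$$

Cases (a) and (b) are Lemma 3(iii) and (ii).

In case (c), take a rooted tree decomposition of the graph of $\Theta_{S^cS^c}$, with bags of size at most $w+1$. This matrix is a sum of positive semidefinite matrices, each supported on a bag [1].

For each $j\in S_0\setminus S$, mark one node whose bag contains $j$. Then mark the lowest common ancestors of all pairs of marked nodes. At most $2p_0$ nodes are marked, and each connected component of unmarked nodes has at most two marked neighbors. Let $A'$ be the union of the marked bags, so that $\#A'\le rp_0$.

A variable of $S^c$ outside $A'$ occurs in only one component. A variable in $A'$ that occurs in a component also belongs to the bag of one of its marked neighbors. We may therefore minimize $x^T\Theta_{S^cS^c}x$ over the coordinates outside $A'$ one component at a time. The result is a sum of non-negative quadratic forms, each in at most $2w+2$ variables.

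This minimum is the quadratic form of $(\Theta_{S\cup A',m})_{A'A'}$, up to the scaling in (5). Lemma 3(i), applied to $A'$, now gives (13), because $S\cup A'\supset S\cup S_0$.

Let $S^{(k)}$ be the set after $k$ forward steps, ignoring the stopping rule, and put $d_k=R(S^{(k)})-R(S_0)$. Let $k_0=\lceil M'\log|\mathbf Y|^2\rceil$, so that $p_0\le k_0\le CM\log n$. For large $C_1$, (13) applies to all $k\le2k_0$ and yields

$$
d_{k+1}\le d_k-(d_k)_+/M' .
$$

Hence $d_{k_0}\le1$.

By (8), an accepted step among the first $2k_0$ lowers $R$ by at least $(e^{ra/n}-1)n\sigma^2/2\ge ra\sigma^2/2$. If all of these steps were accepted, (7) would give

$$
-2|\mathbf b|^2-4\nu rk_0\le d_{2k_0}\le1-k_0ra\sigma^2/2 .
$$

This contradicts (2) for large $C_0$. Thus $\#\hat S<2rk_0$.

At stopping, $G_r(\hat S)\le raR(\hat S)/n$. Put $x=R(\hat S)-R(\hat S\cup S_0)$. By (8) and (13),

$$
x\le M'ra(2n\sigma^2+x)/n ,
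$$

so $x\le4M'ra\sigma^2$ by (2). Now (9) proves (3).

Finally, if $S_0\not\subset\hat S$, then $\|\hat f_{\hat S}-f\|^2\ge\Delta$. This proves the screening statement. $\square$

**Proof of Proposition 1.** Put $\Gamma=\mathrm E\{\beta(T)\beta(T)^T\}$ and $N=\Sigma\Gamma\Sigma$. Let $H_Q$ be $\Sigma_Q^{-1}$ padded with zeros. Then

$$
\|f\|^2=\operatorname{tr}(\Sigma^{-1}N),\qquad V(Q)=\operatorname{tr}(H_QN),\qquad H_Q\preceq\Sigma^{-1}.
$$

Every positive semidefinite $N$ occurs: take $\beta=\Gamma^{1/2}\phi$, where $\phi$ is a vector of polynomials orthonormal under the law of $T$.

Apply the minimax theorem to probability weights $(w_Q)$ and to the compact convex set $\{N\succeq0:\operatorname{tr}(\Sigma^{-1}N)=1\}$. It gives weights with $\sum_Qw_QH_Q\succeq\Sigma^{-1}/M$. The matrix $\Theta=M\sum_Qw_QH_Q$ has factor width at most $r$ and satisfies $\Sigma^{-1}\preceq\Theta\preceq M\Sigma^{-1}$. $\square$

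**Proof of Proposition 2.** Part (i) is immediate.

For the other parts, let $\ell(x)$ be a vector of linear forms, and let $H$ have full column rank $h$. The Gram determinant formula for a distance and the Cauchy–Binet formula give

$$
\min_z|\ell(x)-Hz|^2=\frac{1}{\det(H^TH)}\sum_{\#J=h+1}\big\{\det[\,H\ \ \ell(x)\,]_J\big\}^2, \tag{14}
$$

where $J$ ranges over sets of rows. Each determinant in the sum is a linear combination of $h+1$ of the forms.

(ii) Let $\Theta=\Sigma^{-1}$. Let $\bar\Theta$ have the same diagonal and off-diagonal entries $-|\Theta_{jl}|$. A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse. Hence $d=\bar\Theta^{-1}\mathbf 1$ has positive entries, and

$$
x^T\Theta x=\sum_{j<l}|\Theta_{jl}|d_jd_l\Big(\frac{x_j}{d_j}+\operatorname{sgn}(\Theta_{jl})\frac{x_l}{d_l}\Big)^2+\sum_j\frac{x_j^2}{d_j}.
$$

So $\Theta$ has factor width at most two.

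Deleting coordinate $j$ from $\Sigma$ replaces this form by its minimum over $x_j$. Each square containing $x_j$ contains at most one other coordinate. Applying (14) with $h=1$ to these squares shows that the minimum again has width at most two. Repeating this reaches every $U$.

(iii) With $\Lambda_U$ denoting the rows of $\Lambda$ in $U$,

$$
x^T(\Sigma_{0,U}+\Lambda_U\Lambda_U^T)^{-1}x=\min_z\big\{(x-\Lambda_Uz)^T\Sigma_{0,U}^{-1}(x-\Lambda_Uz)+|z|^2\big\}.
$$

Write $\Sigma_{0,U}^{-1}=\sum_iv_iv_i^T$ with $r$-sparse $v_i$. Apply (14) to the forms $v_i^Tx$, together with $h$ zero forms for the term $|z|^2$. $\square$

**Proof of Theorem 3.** (i) The design is Markov on a star with center $X_5$ and non-negative correlations, so it is attractive. By (17) below, so are its principal submatrices. The correlation matrix of $X_1,\dots,X_4$ has a positive definite limit. Also $\rho=0$ and $\Delta\ge\delta/4$. Theorem 2(a) therefore applies.

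(ii) Put $k_*=\lfloor n^{2/5}/\log n\rfloor$. Lemmas 1 and 2 apply with $K=k_*+5$. All statements below hold with probability tending to one.

*The first step selects $X_5$.* Let $\mu=n\mathrm EB(T)$, so that $|\mu|\asymp n^{9/10}$. Let $V$ be the matrix with rows $Z_{i1}B(T_i)^T$. Chebyshev's inequality gives, with errors of norm $O_p(\sqrt n)$,

$$
W_5^T\mathbf Y\approx(\sqrt{1-\delta}+\tfrac32)\mu,\qquad W_j^T\mathbf Y\approx(\tfrac12\sqrt{1-\delta}+\tfrac32)\mu\ \ (j=2,3,4),\qquad V^T\mathbf Y\approx\sqrt\delta\,\mu .
$$

Since $W_1=\sqrt{1-\delta}\,W_5+\sqrt\delta\,V$,

$$
|W_1^T\mathbf Y|\le|W_5^T\mathbf Y|-\{\tfrac14-o_p(1)\}\delta|\mu|+O_p(\sqrt{n\delta})<|W_5^T\mathbf Y| .
$$

For $l\ge6$, the vector $W_l^T\mathbf Y$ is conditionally centered Gaussian, with covariance of trace at most $|\mathbf Y|^2$. These scores are therefore uniformly $O_p(\sqrt{n\log n})$. So $X_5$ has the largest score.

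*The next steps do not select $X_1$.* Consider any $S$ with $5\in S$, $1\notin S$ and $\#S\le k_*$. Put $\mathbf e=(I-P_S)\mathbf Y$ and $\mathbf Y'=\mathbf Y-\sqrt\delta\,\mathbf Z_1$. Then

$$
W_1^T\mathbf e=\delta V^T(I-P_S)\mathbf Z_1+\sqrt\delta\,V^T(I-P_S)\mathbf Y' .
$$

Lemma 1, applied to $Z_1$ alone, bounds the operator norm of $V$ by $C\sqrt{n/L}$. For fixed $S$, the vector $V^T(I-P_S)\mathbf Y'$ is centered Gaussian given everything but $\mathbf Z_1$. Its covariance has trace at most $|\mathbf Y'|^2\le Cn$. A union bound over $S$ gives

$$
|W_1^T\mathbf e|\le C\delta n/\sqrt L+C\sqrt{\delta nk_*\log p}=o(\sqrt n).
$$

Let $Z$ be the $n\times(p-5)$ matrix of the covariates $l\ge6$. The covariance bound quoted in the proof of Lemma 1 gives $ZZ^T\succeq\frac12(p-5)I$. Since $\sum_mB_m^2\ge1/q$,

$$
\sum_{l\ge6}|W_l^T\mathbf e|^2\ge\frac{p-5}2\sum_{i,m}B_m(T_i)^2e_i^2\ge\frac{(p-5)|\mathbf e|^2}{2q}.
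$$

By (8), some $l\ge6$ has squared score at least $n/(4q)$. This variable is not in $S$, because selected variables have score zero. Thus $X_1$ is not selected in the first $k_*$ steps.

*The error.* We have

$$
n\|\hat f_S-f\|_n^2=|(I-P_S)\mathbf f|^2+|P_S\boldsymbol\epsilon|^2 .
$$

Up to step $k_*$, put $S'=S\cup\{2,3,4,5\}$. The union bound in the proof of Lemma 2, applied to $\mathbf Z_1$ and to sets not containing $1$, gives

$$
|(I-P_S)\mathbf f|^2\ge\delta|(I-P_{S'})\mathbf Z_1|^2\ge\delta(|\mathbf Z_1|^2-\nu\#S')\ge\delta n/2 .
$$

By Lemma 1, every set of size $k_*$ has rank $k_*L$. We have $\mathrm P(\chi_d^2\le d/2)\le e^{-d/16}$ and $L/\log p\to\infty$. Hence $|P_S\boldsymbol\epsilon|^2\ge k_*L/2$ for all these sets, and so for all larger sets. Both lower bounds have order $n^{3/5}/\log n$. $\square$

### 5.2 Proofs of lemmas

**Proof of Lemma 1.** We use two standard facts.

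First, B-splines are non-negative and sum to one, and each is supported on at most $q$ knot intervals. On a knot interval $I$, with $\mathcal M(I)$ indexing the $q$ active basis functions,

$$
\int_I\Big(\sum_mc_mB_m\Big)^2\asymp L^{-1}\sum_{m\in\mathcal M(I)}c_m^2 ;
$$

see [20].

Second, consider $N\ge Cd$ independent isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm. Their sample second moment matrix has all eigenvalues in $[1/2,2]$ with probability at least $1-2e^{-cN}$ [23, Theorem 5.39].

Fix $U$ and $I$. By X(2), the matrices $\Sigma_U(t)$ for $t\in I$ and $\Theta_{U,m}^{-1}$ for $m\in\mathcal M(I)$ are all comparable to one matrix $\Sigma_I$. Put $g=\sum_mB_m(T)\gamma_{\cdot m}^TX_U$. Applying the first fact to the coordinates of $\Sigma_I^{1/2}\gamma_{\cdot m}$ gives

$$
\mathrm E(g^2\mid T\in I)\asymp\sum_{m\in\mathcal M(I)}\gamma_{\cdot m}^T\Theta_{U,m}^{-1}\gamma_{\cdot m}.
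$$

By X(1), the squared sub-Gaussian norm of $g$ given $T\in I$ is at most a constant times the same sum. So the second fact applies, after whitening, to the vector $(B_m(T)X_U)_{m\in\mathcal M(I)}$, whose dimension is at most $qK$.

The interval contains order $n/L$ observations, except with probability $2e^{-cn/L}$. There are at most $2Lp^K$ pairs $(I,U)$, and $n/L\ge C_0K\log p$. Take a union bound and sum over $I$. $\square$

**Proof of Lemma 2.** Condition on the design. For a projection $P$ of rank at most $d$, Assumption E and [8] give

$$
\mathrm P\big\{|P\boldsymbol\epsilon|^2>C_E(d+2\sqrt{dx}+2x)\big\}\le e^{-x}.
$$

At most $p^k$ sets differ from $S_0$ in exactly $k$ elements. Apply the inequality with $d=kL$ and $x=3k\log p$ to three families of projections:

- $P_U-P_S$, with $k=\#A+\#D$;
- $P_U-P_{S_0}$, with $k=\#D$;
- $P_{S_0}$, with $k=p_0$.

This gives the first two bounds of (6). It also gives (7), because

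$$
R(S_0)-R(U)=|(P_U-P_{S_0})(\boldsymbol\epsilon+\mathbf b)|^2 .
$$

By X(1), Assumptions B and E, and Bernstein's inequality,

$$
|\mathbf b|^2\le2n\rho^2,\qquad|\mathbf f|^2\le2n^2,\qquad0.9n\sigma^2\le|\boldsymbol\epsilon|^2\le1.1n\sigma^2,
$$

except with probability $Ce^{-cn}$. Finally,

$$
R(S_0)\le|\boldsymbol\epsilon+\mathbf b|^2,\qquad R(S)^{1/2}\ge R(U)^{1/2}\ge|\boldsymbol\epsilon|-|P_U\boldsymbol\epsilon|-|\mathbf b| .
$$

Together with (2), these give (8). $\square$

**Proof of Lemma 3.** Put $H=W_A^T(I-P_S)W_A$. Its inverse is the $A\times A$ block of $(W_U^TW_U)^{-1}$. So (5) gives

$$
H^{-1}\preceq\bigoplus_m\Omega_m,\qquad H\preceq\kappa\bigoplus_m\Omega_m^{-1}.
$$

Let $z=W_A^T(I-P_S)\mathbf Y$, arranged in columns $z_m\in\mathbb R^A$. For $Q\subset A$, put

$$
e_m(Q)=z_{m,Q}^T\{(\Omega_m^{-1})_{QQ}\}^{-1}z_{m,Q}.
$$

Adding $Q$ to $S$ lowers $R$ by $z_Q^T(H_{QQ})^{-1}z_Q$. Therefore

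$$
R(S)-R(U)\le\sum_mz_m^T\Omega_mz_m,\qquad\sum_me_m(Q)\le\kappa G_r(S)\ \text{ if }\#Q\le r. \tag{15}
$$

Suppose $\Omega_m=\sum_iv_iv_i^T$, where $v_i$ has support $Q_i$ of size at most $r$. The Cauchy–Schwarz inequality gives

$$
z_m^T\Omega_mz_m=\sum_i(v_i^Tz_m)^2\le\sum_i(v_i^T\Omega_m^{-1}v_i)\,e_m(Q_i). \tag{16}
$$

(i) Use the same $v_i$ for all $m$. The weights in (16) then do not depend on $m$, and they sum to $\operatorname{tr}(\Omega_m^{-1}\Omega_m)=\#A$. Sum over $m$ and use (15).

(ii) For fixed $m$ and $Q$, the matrix $\sum_{i:Q_i=Q}v_iv_i^T$ has rank at most $r$ and is dominated by $\Omega_m$. So the total weight of $Q$ in (16) is at most $r$. There are at most $(\#A)^r$ non-empty sets $Q$. Again sum over $m$ and use (15).

(iii) Drop the indices $U$ and $m$. The inverse of $(\Theta^{-1})_{AA}$ is

$$
\Omega'=\Omega-\Theta_{AS}\Theta_{SS}^{-1}\Theta_{SA}. \tag{17}
$$

The subtracted matrix is entrywise non-negative. Hence $\Omega'$ also has non-positive off-diagonal entries.

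Scale $\Omega$ and $\Omega'$ to unit diagonal, obtaining $I-N$ and $I-N'$. By (17), $0\le N\le N'$ entrywise. Both have spectral radius below one, by positive definiteness and the Perron–Frobenius theorem. Therefore

$$
\Omega_{jj}(\Omega^{-1})_{jj}=\sum_{k\ge0}(N^k)_{jj}\le\sum_{k\ge0}(N'^k)_{jj}=\Omega'_{jj}(\Omega'^{-1})_{jj}\le\kappa_0/\lambda_0 .
$$

The last inequality holds because, by X(2), the product is at most $\kappa_0\{\Sigma_A(t)^{-1}\}_{jj}\Sigma_{jj}(t)$, and $A\subset S_0$.

The spectral radius bound also gives $\Omega\preceq2\operatorname{diag}(\Omega)$. Hence

$$
z_m^T\Omega_mz_m\le2\sum_{j\in A}(\Omega_m)_{jj}z_{mj}^2\le\frac{2\kappa_0}{\lambda_0}\sum_{j\in A}e_m(\{j\}),
$$

and (15) completes the proof. $\square$

**Proof of Lemma 4.** Write $\Theta$ for the reference matrix of $U$. An $r$-sparse vector $v$ satisfies $vv^T\preceq r\operatorname{diag}(v_j^2)$, so

$$
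\Theta\preceq r\operatorname{diag}(\Theta). \tag{18}
$$

Let $\hat\gamma$ be the least squares coefficients for $S$. The coefficients of $(P_S-P_{S_0})\mathbf Y$ agree with $\hat\gamma$ on $D$. By (5) and the inverse of (18),

$$
|(P_S-P_{S_0})\mathbf Y|^2\ge\frac1r\sum_{l\in D}\frac{|\hat\gamma_{l\cdot}|^2}{\Theta_{ll}} . \tag{19}
$$

Put $N=\Theta_{SA}\Theta_{AA}^{-1}\Theta_{AS}$, with $N=0$ if $A$ is empty. Then $\Theta_{SS}-N$ is the inverse of $(\Theta^{-1})_{SS}$. Let $J_l$ be the $L\times L$ diagonal block of $(W_S^TW_S)^{-1}$ belonging to $l$. By (5), $J_l\succeq\kappa^{-1}(\Theta_{ll}-N_{ll})I$. Consequently, for $l\in D$,

$$
\tau\le R(S\setminus\{l\})-R(S)=\hat\gamma_{l\cdot}^TJ_l^{-1}\hat\gamma_{l\cdot}\le\frac{\kappa|\hat\gamma_{l\cdot}|^2}{\Theta_{ll}-N_{ll}} .
$$

The right side of (19) is therefore at least

$$
\frac\tau{r\kappa}\sum_{l\in D}\Big(1-\frac{N_{ll}}{\Theta_{ll}}\Big).
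$$

The matrix $N$ has rank at most $\#A$, and $0\preceq N\preceq\Theta_{SS}\preceq r\operatorname{diag}(\Theta_{SS})$. Scaling by this diagonal and taking the trace gives $\sum_{l\in S}N_{ll}/\Theta_{ll}\le r\#A$, which proves the lemma. $\square$
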